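\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator*{\esssup}{ess\,sup}
\numberwithin{equation}{section}

\begin{document}

\title{Duality and Density in the Optimal Skorokhod Embedding Problem: Direct Proofs}
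\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the duality theorem of Beiglb\"ock, Nutz and Stebegg: for any nonnegative upper semianalytic reward, the optimal Skorokhod embedding problem has no duality gap, and its dual is attained when the value is finite. The optimizer is constructed directly for the given reward. Its static part comes from a supergradient in $L^\infty$ and its martingale part from the Doob--Meyer decomposition; a modification on a nullset completes the argument. Duality for semicontinuous rewards, compactness of the set of embeddings and compactness for strong supermartingales are not needed. We also obtain the density of non-randomized embeddings, due to the same authors, from one explicit stopping time.
\end{abstract}

\section{Introduction}

Let $B$ be a Brownian motion and $\nu$ a centered law on $\R$. In the optimal Skorokhod embedding problem one maximizes an expected reward $E[G_\tau]$ over the minimal, possibly randomized, stopping times with $B_\tau\sim\nu$; see \cite{Hobson,Obloj} for surveys. The dual problem is to minimize $\nu(\psi)=\int\psi\,d\nu$ over functions $\psi$ such that $M+\psi(B)\geq G$ for a suitable local martingale $M$ starting at zero. For semicontinuous rewards, the two values were shown to agree by Beiglb\"ock, Cox and Huesmann~\cite{BCH} and by Guo, Tan and Touzi~\cite{GTT}. Beiglb\"ock, Nutz and Stebegg~\cite{BNS} found a dual domain in which the infimum is attained and the values agree for all upper semianalytic $G\geq0$. Our main purpose is to give a simpler proof of this result, \cite[Theorem~5.5 and Corollary~4.10]{BNS}, in its full generality; see Theorem~\ref{th:duality} and Corollary~\ref{co:existence}.

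The proof in \cite{BNS}, the only one we know, approximates the reward, following the scheme of \cite{Kellerer,BNT}. It starts from the semicontinuous duality of \cite{BCH,GTT} and the weak compactness of the set of embeddings. It then shows that one can pass to the limit in the dual domain. That step combines estimates for convex envelopes, the compactness theorem of Czichowsky and Schachermayer~\cite{CS} and the Mertens decomposition. Finally, Choquet's theorem is applied to both value functionals.

We keep $G$ fixed and perturb $\nu$ by bounded densities. The value is then a nonnegative concave function on the positive cone of $L^\infty(\nu)$. Since the density $1$ is an interior point, there is a supergradient whatever the regularity of $G$, and its countably additive part is the optimal $\psi$. We next restrict attention to stopping times whose terminal laws have bounded density and avoid the singular part of the supergradient. This class is stable under pasting, so that a Snell envelope yields $M$. The dual inequality now holds at every stopping time of the class, and a lemma of Kellerer on nullsets shows that it holds at all times once $\psi$ is set to $+\infty$ on a $\nu$-nullset. Thus attainment and the absence of a gap are obtained together, and no sequence of dual elements has to converge. Capacity theory remains only in Kellerer's lemma, a statement of pure measure theory whose short proof we include.

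Several of the ingredients have precedents. Perturbing the marginals and then correcting the potentials by Kellerer's lemma is the method of Beiglb\"ock, L\'eonard and Schachermayer~\cite{BLSa} for classical optimal transport. Finitely additive multipliers arising from $L^\infty$-perturbations appear in their paper~\cite{BLSb} and, earlier, in stochastic programming~\cite{RW}. The use of a Snell envelope after dualizing the marginal constraint is as in~\cite{GTT}, and an adapted form of Kellerer's lemma underlies the monotonicity principle of~\cite{BCH}. Our contribution is to connect these tools through the above class of stopping times, which allows the singular part of the multiplier to be discarded.

The other general result of \cite{BNS} is that non-randomized embeddings are weakly dense among the randomized ones, and hence give the same value for rewards that are lower semicontinuous in time \cite[Theorems~3.1 and~2.3]{BNS}; see \cite{BL} for density without a marginal constraint. We reprove this as well. The ideas of waiting for a small excursion and of drawing randomness from the initial segment of the path are taken from~\cite{BNS}. We observe that, by symmetry, an exit time already supplies an independent uniform variable. This removes the need for conditional Wiener measures, special test functions and compactness.

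Section~\ref{se:primal} fixes the setting and Section~\ref{se:approx} treats the density theorem. The proof of duality, which is independent of Section~\ref{se:approx}, occupies Sections~\ref{se:dual} and~\ref{se:duality}. An example in Section~\ref{se:example} clarifies on which time interval the dual martingale is defined, and Appendix~\ref{se:kellerer} contains the proof of Kellerer's lemma.

\section{The Primal Problem}\label{se:primal}

Let $\Omega=C_0(\R_+)$ be the space of continuous paths starting at zero, with the topology of locally uniform convergence, the Wiener measure $\W$ and the canonical process $B$. Its raw filtration is $\F=(\cF_t)$ and $\F^a$ is the usual augmentation. Let $S$ be the Polish space of stopped paths $(\omega|_{[0,t]},t)$. Functions on $S$ are regarded as processes, and subsets of $S$ as subsets of $\Omega\times\R_+$, through the continuous restriction map $\Omega\times\R_+\to S$. Borel functions on $S$ are optional processes. A function $G:S\to[0,\infty]$ is \emph{upper semianalytic} if all sets $\{G>c\}$ are analytic; it is then universally measurable.

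To allow for randomization, we equip $\Omega\times[0,1)$ with the product $P$ of $\W$ and Lebesgue measure. The second coordinate is denoted by $U$, and $\bar\F$ is the usual augmentation of $(\cF_t\vee\sigma(U))$. In both $\F^a$ and $\bar\F$, local martingales have continuous versions, and every stopping time is a.s.\ equal to a stopping time of the corresponding raw filtration. A continuous $\F^a$-adapted process is indistinguishable from a Borel function on $S$. We choose such versions without further mention; see \cite{DM} for the general theory.

Throughout, $\nu$ is a centered probability on $\R$ with finite first moment.

\begin{definition}
Let $\bar\cT$ be the set of a.s.\ finite $\bar\F$-stopping times $\tau$ for which $B_{\cdot\wedge\tau}$ is uniformly integrable, and let $\bar\cT(\nu)=\{\tau\in\bar\cT: B_\tau\sim\nu\}$. We write $\cT(\nu)$ for the $\F$-stopping times in $\bar\cT(\nu)$ and $\cR(\nu)$ for the set of laws of $(B,\tau)$ on $\Omega\times\R_+$, where $\tau\in\bar\cT(\nu)$. The \emph{primal problem} is
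\[
  \bS(G)=\sup_{\xi\in\cR(\nu)}\xi(G)=\sup_{\tau\in\bar\cT(\nu)}E[G_\tau].
\]
\end{definition}

These are the sets used in \cite{BNS}, including its appendix on first moments. Indeed, an adapted kernel $\xi_\omega(dt)$ is represented by $\tau=\inf\{t:\xi_\omega([0,t])\geq U\}$, and conversely the conditional law of $\tau$ given $B$ is an adapted kernel. Uniform integrability is equivalent to minimality \cite[Theorem~3]{Monroe}, and to $E[\tau]<\infty$ when $\nu$ has a second moment.

\begin{remark}\label{rk:basic}
We shall use three elementary facts.

(i) \emph{Skorokhod's embedding.} An integrable law with mean $x$ is a mixture of laws with mean $x$ that are carried by at most two points \cite[Lemma~14.4]{Kallenberg}. Selecting the points by means of $U$ and stopping when one of them is hit shows that $\bar\cT(\mu)\neq\emptyset$ for every centered law $\mu$.

(ii) \emph{Mixing.} The laws of $(B,\tau)$, $\tau\in\bar\cT$, form a convex set: split $[0,1)$ into two intervals and rescale $U$ on each.

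(iii) \emph{Pasting.} If $\tau,\tau'\in\bar\cT$ and $A\in\bar\cF_{\tau\wedge\tau'}$, then $\tau\1_A+\tau'\1_{A^c}\in\bar\cT$.
\end{remark}

The following result of \cite{BNS} will be derived at the end of the next section.

\begin{theorem}\label{th:value}
If $G:S\to[0,\infty]$ is Borel and $t\mapsto G_t(\omega)$ is lower semicontinuous for every $\omega$, then $\bS(G)=\sup_{\tau\in\cT(\nu)}E[G_\tau]$.
\end{theorem}

\section{Approximation by Non-Randomized Embeddings}\label{se:approx}

\begin{theorem}\label{th:dense}
The laws of $(B,\tau)$, $\tau\in\cT(\nu)$, are weakly dense in $\cR(\nu)$.
\end{theorem}

\begin{proof}
Let $\xi\in\cR(\nu)$. As $\bar\cT(\delta_0)=\{0\}$, we may assume $\nu\neq\delta_0$. We split $\nu$ at its mean, as in the first step of Dubins' embedding~\cite{Dubins}: the conditional laws of $\nu$ on $(-\infty,0)$ and $[0,\infty)$ have means $a<0<b$ and are denoted by $\nu_a$ and $\nu_b$. Set $\nu_0=\nu$. For $x\in\{a,0,b\}$, choose $\tau_x\in\bar\cT$ with $x+B_{\tau_x}\sim\nu_x$, in such a way that $(B,\tau_0)\sim\xi$. For $0<\eps<|a|\wedge b$, let
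\[
  H=\inf\{t:|B_t|=\eps\},\qquad \sigma=\inf\{t\geq H: B_t\in\{a,0,b\}\}.
\]
Let $B'=B_{\sigma+\cdot}-B_\sigma$ and $V=F(H)$, where $F$ is the continuous distribution function of $H$. Then $V$ is uniform and, by symmetry, independent of $B_H$. By the strong Markov property at $H$ and $\sigma$, the variables $V$, $B_\sigma$ and $B'$ are independent and $(B',V)\sim P$. Since $V$ is known at time $\sigma$,
\[
  \tau^\eps:=\sigma+\tau_{B_\sigma}(B',V)
\]
is an $\F^a$-stopping time. The process $B_{\cdot\wedge\tau^\eps}$ is uniformly integrable because $B$ is bounded on $[0,\sigma]$ and $\tau_a,\tau_0,\tau_b\in\bar\cT$. Its terminal law $\sum_xP\{B_\sigma=x\}\nu_x$ is a centered convex combination of $\nu_a$ and $\nu_b$, and $\nu$ is the only such combination. Thus $\tau^\eps\in\cT(\nu)$.

Let $\eps\to0$. Optional sampling between $H$ and $\sigma$ gives $E|B_\sigma|=\eps$, so that $P\{B_\sigma=0\}\to1$. Moreover, $\sigma\to0$ a.s., since $H\to0$ and $B$ has arbitrarily small positive zeros. Hence $B'\to B$ locally uniformly a.s.\ and $\tau^\eps-\tau_0(B',V)\to0$ in probability. As $(B',\tau_0(B',V))\sim\xi$ for every $\eps$, the law of $(B,\tau^\eps)$ converges to $\xi$.
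\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:value}]
This is the usual passage from weak to stable convergence; cf.~\cite{JM}. The functions $G^k_t=\inf_{s\geq0}\{G_s\wedge k+k|t-s|\}$ are universally measurable in $\omega$, are $k$-Lipschitz in $t$ and increase to $G$. Given $\delta>0$, Lusin's theorem yields a closed set $\Omega'\subseteq\Omega$ with $\W(\Omega')>1-\delta$ on which $G^k_q$ is continuous for all rational $q$. Then $G^k$ is continuous on $\Omega'\times\R_+$ and agrees there with a continuous function $\Omega\times\R_+\to[0,k]$. The integrals of the two functions differ by at most $k\delta$ under any element of $\cR(\nu)$. Theorem~\ref{th:dense} now shows that $\xi(G^k)\leq\sup_{\tau\in\cT(\nu)}E[G_\tau]+2k\delta$ for all $\xi\in\cR(\nu)$. Let $\delta\to0$ and then $k\to\infty$.
\end{proof}

\section{The Dual Problem}\label{se:dual}

Let $J$ be the smallest interval with $\nu(J)=1$. Fix compact intervals $K_n=[a_n,b_n]\ni0$ increasing to $J$, and let $T_n$ be the first time $B$ hits $\{a_n,b_n\}$. The dual domain of \cite{BNS} is as follows.

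\begin{definition}\label{de:dual}
A process $M$ on $\cup_n[0,T_n]$ is \emph{admissible} if $M_0=0$ and each $M_{\cdot\wedge T_n}$ is a continuous local $(\W,\F)$-martingale that is bounded below. For $G:S\to[0,\infty]$, the set $\cD(G)$ consists of the pairs $(M,\psi)$ where $M$ is admissible, $\psi:J\to\R\cup\{\infty\}$ is Borel and $\nu$-integrable, and
\[
  M+\psi(B)\geq G\quad\text{on }\cup_n[0,T_n]\text{, up to evanescence.}
\]
The \emph{dual problem} is $\bI(G)=\inf_{(M,\psi)\in\cD(G)}\nu(\psi)$.
\end{definition}

\begin{remark}\label{rk:horizon}
The time domain of $M$ is left implicit in \cite[Definition~4.1]{BNS}; the construction there also produces $M$ on $\cup_n[0,T_n]$. If $J$ is closed, for instance $J=\R$, stopping at $\lim_n T_n$ turns an admissible process into a local martingale on all of $\R_+$. For other $J$ the above reading is forced: Example~\ref{ex:horizon} shows that duality can fail if such an extension is required.
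\end{remark}

For the rest of this section, $G:S\to[0,\infty]$ is upper semianalytic and $\bS(G)<\infty$. We construct a candidate for the dual optimizer, beginning with $\psi$. Recall the Yosida--Hewitt theorem~\cite{YH}: every positive linear functional on $L^\infty(\nu)$ has the form
\begin{equation}\label{eq:YH}
  \ell(f)=\nu(\psi f)+\ell_s(f),
\end{equation}
where $0\leq\psi\in L^1(\nu)$, $\ell_s$ is positive, and $\ell_s(\1_{D_k})=0$ for an increasing sequence of Borel sets with $\nu(D_k)\to1$.

\begin{lemma}\label{le:psi}
There are a Borel function $\psi:J\to[0,\infty)$ with $\nu(\psi)\leq\bS(G)$ and increasing Borel sets $D_k\subseteq K_k\cap\{\psi\leq k\}$ with $\nu(D_k)\to1$ such that $E[G_\tau]\leq E[\psi(B_\tau)]$ for all $\tau$ in
\[
  \cA:=\{\tau\in\bar\cT:\ \Law(B_\tau)\leq k\,\nu|_{D_k}\text{ for some }k\}.
\]
\end{lemma}

\begin{proof}
For $f\in L^\infty_+(\nu)$ we define, with $0\cdot\infty=0$,
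\[
  p(f)=\sup\{cE[G_\tau]:\ c\geq0,\ \tau\in\bar\cT,\ c\Law(B_\tau)\leq f\nu\}.
\]
If $c\Law(B_\tau)\leq\nu$, then $\nu=c\Law(B_\tau)+(1-c)\mu$ for a centered law $\mu$. Mixing $\tau$ with an embedding of $\mu$ and using $G\geq0$, we see that $p(1)\leq\bS(G)$. The function $p$ is nonnegative, increasing and positively homogeneous, hence finite. By mixing it is superadditive, hence concave.

As $1$ is an interior point of $L^\infty_+(\nu)$, the Hahn--Banach theorem yields a linear functional $\ell$ with $p(f)\leq p(1)+\ell(f-1)$ for all $f\geq0$. The choices $f=0$ and $f=2$ give $\ell(1)=p(1)$, and therefore $\ell\geq p\geq0$ on $L_+^\infty(\nu)$. Decompose $\ell$ as in~\eqref{eq:YH} and intersect $D_k$ with $K_k\cap\{\psi\leq k\}$. Then $\nu(\psi)\leq\ell(1)\leq\bS(G)$. For $\tau\in\cA$, the $\nu$-density $f$ of $B_\tau$ satisfies $\ell_s(f)=0$, so that
\[
  E[G_\tau]\leq p(f)\leq\ell(f)=\nu(\psi f)=E[\psi(B_\tau)].\qedhere
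\]
\end{proof}

The class $\cA$ is stable under pasting, since the terminal law of a pasted time is at most the sum of the two terminal laws. Moreover,
\begin{equation}\label{eq:theta}
  \text{for each $n$ there exists $\theta_n\in\cA$ with $\theta_n\geq T_n$.}
\end{equation}
Indeed, by the minimality of $J$, both $D_k\cap(-\infty,a_n]$ and $D_k\cap[b_n,\infty)$ have positive $\nu$-measure for large $k$. Use $U$ to draw one point from the normalized restriction of $\nu$ to each of these sets, and stop when $B$ hits one of the two points.

Next, we construct the martingale. Only the ordinary Doob--Meyer decomposition is required, despite the irregularity of $G$, because continuity of Brownian martingales allows us to approach a stopping time from the left.

\begin{lemma}\label{le:M}
There is an admissible process $M$ such that $M_\tau+\psi(B_\tau)\geq G_\tau$ a.s.\ on $\{\tau\leq T_n\}$, for all $\tau\in\cA$ and all $n$.
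\end{lemma}

\begin{proof}
For $\tau\in\cA$, the variable $Y_\tau=G_\tau-\psi(B_\tau)$ is bounded below and $E[Y_\tau]\leq0$. Let $R^\tau$ be the continuous martingale $E[Y_\tau|\bar\cF_t]$. For $\sigma=q\wedge T_n$ with rational $q\geq0$, set
\[
  Z(\sigma)=\esssup\{R^\tau_\sigma:\ \tau\in\cA,\ \tau\geq\sigma\}.
\]
The choice $\tau=\theta_n$ shows that $Z(\sigma)\geq-c_n$ for a constant $c_n$. By pasting, the family on the right is directed upwards, so $Z(\sigma)$ is the limit of an increasing sequence in it. Monotone convergence yields that $E[Z(\sigma)]\leq0$ and that $q\mapsto Z(q\wedge T_n)$ is a supermartingale. Replacing an arbitrary $\tau\in\cA$ by $\theta_n$ on $\{\tau<\sigma\}$, we also obtain
\begin{equation}\label{eq:dom}
  Z(\sigma)\geq R^\tau_\sigma\quad\text{on }\{\tau\geq\sigma\},\qquad\tau\in\cA.
\end{equation}
In particular, $Z(q\wedge T_n)=Z(q\wedge T_{n+1})$ on $\{q\leq T_n\}$.

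The rotations $u\mapsto u+s \pmod 1$ preserve $P$, $\bar\F$, $B$ and $\cA$. Hence $Z(\sigma)$ is a.s.\ invariant under each of them and, by Fubini's theorem, a.s.\ equal to its average over $u$. Thus it does not depend on $U$. The right limits $Z^n_t=\lim_{q\downarrow t,\,q>t}Z(q\wedge T_n)$ therefore form a c\`adl\`ag $\F^a$-supermartingale, and $Z^n_0$ and $Z(0)$ are nonpositive constants. Write its Doob--Meyer decomposition as
\[
  Z^n=Z^n_0+M^n-\Lambda^n,
\]
where $M^n$ is a continuous local martingale, $\Lambda^n$ is increasing and both start at zero. Then $M^n\geq Z^n\geq-c_n$. Since $Z^n=Z^{n+1}$ on $[0,T_n)$, the continuous local martingale $M^n-M^{n+1}$ has finite variation on $[0,T_n]$ and so vanishes there. Setting $M=M^n$ on $[0,T_n]$ thus defines an admissible process.

Let $\tau\in\cA$. By~\eqref{eq:dom} we have $M_t\geq Z^n_t\geq R^\tau_t$ for $t<\tau\wedge T_n$. Letting $t\uparrow\tau$ gives $M_\tau\geq R^\tau_\tau=Y_\tau$ on $\{0<\tau\leq T_n\}$. On $\{\tau=0\}$ we have $Y_\tau=R^\tau_0\leq Z(0)\leq0=M_\tau$.
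\end{proof}

\section{Duality}\label{se:duality}

We begin with the weak duality.

\begin{lemma}\label{le:weak}
If $G:S\to[0,\infty]$ is upper semianalytic, then $\bS(G)\leq\bI(G)$.
\end{lemma}

\begin{proof}
Let $(M,\psi)\in\cD(G)$ and $\tau\in\bar\cT(\nu)$. Each $M_{\cdot\wedge T_n}$ is an $\bar\F$-supermartingale that is bounded below. The martingale $B_{\cdot\wedge\tau}$ is closed by $B_\tau\in J$, so it stays in the closure of $J$ and is absorbed if it reaches an endpoint. Its range is therefore a compact subset of $J$ and lies in some $K_n$. As $B$ leaves $K_n$ immediately after $T_n$, it follows that $P\{\tau\leq T_n\}\uparrow1$.

Fix $n$ and $x\in\{a_n,b_n\}$ such that $A=\{\tau>T_n,\,B_{T_n}=x\}$ has positive probability. Let $\mu$ be a law with mean $x$ carried by at most two points of $J$. On $A$, let $\sigma$ be the first time from $T_n$ on at which $B$ hits one of these points. Then $\sigma\leq T_m$ for some $m$ and $M_\sigma\geq-\psi(B_\sigma)$, so optional sampling gives $E[M_{T_n}|A]\geq-\mu(\psi)$. The law of $B_\tau$ given $A$ has mean $x$ and is a mixture of such $\mu$ by Remark~\ref{rk:basic}(i). Hence $E[(M_{T_n}+\psi(B_\tau))\1_A]\geq0$. Summing over $x$ and using the dual inequality on $\{\tau\leq T_n\}$, we find
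\[
  E[G_\tau\1_{\{\tau\leq T_n\}}]\leq E[M_{\tau\wedge T_n}+\psi(B_\tau)]\leq\nu(\psi).
\]
The claim follows by monotone convergence.
\end{proof}

To pass from the stopping times in $\cA$ to all times, we use the following form of Kellerer's lemma~\cite{Kellerer}. It is proved in Appendix~\ref{se:kellerer}.

\begin{lemma}\label{le:kellerer}
For $i=1,2$, let $p_i:X\to X_i$ be a continuous map between Polish spaces and $\mu_i$ a probability on $X_i$. If $\Gamma\subseteq X$ is analytic, one of the following holds.
\begin{enumerate}
\item[(i)] $\Gamma\subseteq p_1^{-1}(N_1)\cup p_2^{-1}(N_2)$ for some Borel sets with $\mu_i(N_i)=0$.
\item[(ii)] A compact subset of $\Gamma$ carries a measure $\pi\neq0$ with $\pi\circ p_i^{-1}\leq\mu_i$ for $i=1,2$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{th:duality}
Let $G:S\to[0,\infty]$ be upper semianalytic. Then $\bS(G)=\bI(G)\in[0,\infty]$, and $\bI(G)$ is attained if it is finite.
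\end{theorem}

\begin{proof}
By Lemma~\ref{le:weak}, it suffices to assume $\bS(G)<\infty$ and find an element of $\cD(G)$ whose cost is at most $\bS(G)$. Let $\psi$, $D_n$ and $M$ be as in Lemmas~\ref{le:psi} and~\ref{le:M}. As $M$ is a Borel function on $S$, the set
\[
  \Gamma_n=\{G>M+\psi(B)\}\cap[0,T_n]\cap\{B\in D_n\}\subseteq\Omega\times\R_+
\]
is analytic and determined by the stopped path. We apply Lemma~\ref{le:kellerer} to $\Gamma_n$ with $p_1(\omega,t)=\omega$, $p_2(\omega,t)=\omega_t$, $\mu_1=\W$ and $\mu_2=\nu$.

Suppose that (ii) holds. Since $\pi$ does not charge evanescent sets, it has a dual optional projection \cite[Chapter~VI]{DM}: there is a right-continuous, increasing, $\F^a$-adapted process $C$ with $C_{0-}=0$ such that $E[\int_{[0,\infty)}h_t\,dC_t]=\pi(h)$ for all optional $h\geq0$. Consider the $\bar\F$-stopping time $\rho=\inf\{t:C_t\geq U\}$. Its conditional distribution function given $B$ is $C\wedge1$. Hence $P\{\rho<\infty\}>0$ and
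\[
  E[h_\rho\1_{\{\rho<\infty\}}]\leq\pi(h)\quad\text{for all Borel }h:S\to\R_+.
\]
In particular, $(B,\rho)\in\Gamma_n$ a.s.\ on $\{\rho<\infty\}$ and $P\{\rho<\infty,\,B_\rho\in\cdot\,\}\leq\nu|_{D_n}$. Let $\tau=\rho\wedge\theta_n$, with $\theta_n$ from~\eqref{eq:theta}. On $\{\rho<\infty\}$ we have $\rho\leq T_n\leq\theta_n$ and thus $\tau=\rho$. Therefore $\Law(B_\tau)\leq\nu|_{D_n}+\Law(B_{\theta_n})$ and $\tau\in\cA$. But $(B,\tau)\in\Gamma_n$ with positive probability, contradicting Lemma~\ref{le:M}.

So (i) holds for every $n$; that is, $\Gamma_n\subseteq\{B\in N^n\}$ up to evanescence, for a Borel $\nu$-nullset $N^n$. Redefine $\psi=\infty$ on the $\nu$-nullset $\cup_nN^n\cup(J\setminus\cup_nD_n)$. Then $(M,\psi)\in\cD(G)$ and $\nu(\psi)\leq\bS(G)$.
\end{proof}

In \cite{BNS}, attainment is stated without any measurability of the reward. This case reduces to the previous one.

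\begin{corollary}\label{co:existence}
For any $G:S\to[0,\infty]$ with $\bI(G)<\infty$, the infimum $\bI(G)$ is attained.
\end{corollary}

\begin{proof}
Let $(M^k,\psi_k)\in\cD(G)$ be a minimizing sequence. Define the Borel function $G'=\inf_k(M^k+\psi_k(B))^+$ on $\cup_n[0,T_n]$ and $G'=0$ elsewhere. Then $(M^k,\psi_k)\in\cD(G')\subseteq\cD(G)$ for all $k$. Hence $\bI(G')=\bI(G)$, and the optimizer for $G'$ given by Theorem~\ref{th:duality} is optimal for $G$.
\end{proof}

\section{A Counterexample}\label{se:example}

The following example substantiates Remark~\ref{rk:horizon}; it is not used in the proofs. It has $\bS(G)<\infty$, yet there is no $(M,\psi)\in\cD(G)$ for which $M$ extends to a continuous process on $\R_+$.

\begin{example}\label{ex:horizon}
Let $x_k=1-2^{-k}$ and $\nu=\frac25\delta_{-1}+\frac35\sum_{k\geq1}2^{-k}\delta_{x_k}$, so that $\nu$ is centered and $J=[-1,1)$. Let $H_k$ be the hitting time of $x_k$. For $k\geq2$, choose $s_k$ such that $A_k=\{H_k-H_{k-1}\leq s_k\}$ has probability $1/k$; this event is independent of $\bar\cF_{H_{k-1}}$. Set
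\[
  G_t=\sum_{k\geq2}\frac{2^k}{k}\1_{A_k}\1_{\{t=H_k\}}.
\]
Let $\tau\in\bar\cT(\nu)$. Given $\{\tau\geq H_k\}$, the positive variable $1-B_\tau$ has mean $2^{-k}$, so Markov's inequality shows that $B_\tau\geq x_k$ with conditional probability at least $1/2$. Thus $P\{\tau\geq H_k\}\leq2\nu([x_k,1))\leq2^{2-k}$ and
\[
  E[G_\tau]\leq\sum_{k\geq2}\frac{2^k}{k}P\{\tau\geq H_{k-1}\}P(A_k)\leq\sum_{k\geq2}\frac{8}{k^2}.
\]

Now let $(M,\psi)\in\cD(G)$. As $\psi\in L^1(\nu)$, the sum of $1/k$ over the indices with $\psi(x_k)>2^{k-1}/k$ is finite. By the second Borel--Cantelli lemma, $A_k$ a.s.\ occurs for infinitely many of the other indices. On the event that $B$ hits $1$ before $-1$, it follows that $M_{H_k}\geq2^{k-1}/k$ infinitely often, although $\sup_kH_k<\infty$.
\end{example}

\appendix

\section{Appendix: Kellerer's Lemma}\label{se:kellerer}

We use Choquet's theorem \cite[Theorem~30.13]{Kechris} in the following form. Let $c$ be a finite monotone function on the subsets of a Polish space, continuous along increasing sequences, such that $c(K)=\inf\{c(O):O\supseteq K\text{ open}\}$ for compact $K$. Then $c(\Gamma)=\sup\{c(K):K\subseteq\Gamma\text{ compact}\}$ for every analytic $\Gamma$. The capacity below is essentially that of \cite{Kellerer} and \cite[Appendix~A]{BLSa}; the latter credits R.~Balka and M.~Elekes for this use of it.

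\begin{proof}[Proof of Lemma~\ref{le:kellerer}]
A \emph{cover} of a bounded function $h:X\to\R$ is a pair of Borel functions $f_i\geq0$ on $X_i$ with $f_1\circ p_1+f_2\circ p_2\geq h$. Its cost is $\mu_1(f_1)+\mu_2(f_2)$. Let $\gamma(h)$ be the infimum of these costs and set $c(A)=\gamma(\1_A)\leq1$.

Let $A_k\uparrow A$, and take $[0,1]$-valued covers of $\1_{A_k}$ with cost at most $c(A_k)+1/k$. They are bounded in $L^2(\mu_1)\times L^2(\mu_2)$, so suitable convex combinations of the tails of this sequence converge almost everywhere. The pointwise upper limits of these combinations cover $\1_A$ at cost at most $\lim_k c(A_k)$. Thus $c$ is continuous along increasing sequences. Taking $A_k=A$ shows that the infimum $c(A)$ is attained. Next, any cover of $\1_A$ with values in $[0,1]$ is strictly dominated by a lower semicontinuous pair $(f_1,f_2)$ of almost the same cost, and then $\{f_1\circ p_1+f_2\circ p_2>1\}$ is an open neighborhood of $A$. Hence Choquet's theorem applies to $c$.

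If $c(\Gamma)=0$, an optimal cover yields (i) with $N_i=\{f_i>0\}$. Otherwise $c(K)>0$ for a compact set $K\subseteq\Gamma$. The map $h\mapsto\gamma(h\1_K)$ is sublinear on $C(K)$, so by the Hahn--Banach theorem it dominates a linear functional $\pi$ with $\pi(1)=c(K)$. As $\gamma(h\1_K)=0$ for $h\leq0$, this functional is positive and hence a measure on $K$. Finally, $\pi(f\circ p_i)\leq\mu_i(f)$ for all bounded continuous $f\geq0$, which is (ii).
\end{proof}

\end{document}
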